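# The privacy levels at which the regular priors share an optimal mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** For most queries, no differentially private mechanism is optimal for all priors. ElSalamouny, Chatzikokolakis and Palamidessi showed that their *tight-constraints mechanism* is optimal on the whole region of *$\epsilon$-regular* priors whenever it exists, and that it exists once $\epsilon$ is large enough. We determine what can happen at the other privacy levels, in their model of oblivious mechanisms, finitely many query results and binary gain.

Call $\epsilon$ *good* for a query if some mechanism is optimal for all its $\epsilon$-regular priors. We first show that this requires a tight-constraints mechanism to exist. When none does, every mechanism for $m$ disjoint copies of the query loses a factor exponential in $m$ on some regular prior. We then characterise the sets of good levels completely. They are the closed subsets of $(0,\infty)$ with finitely many components that contain all large $\epsilon$ and satisfy two arithmetic conditions: $e^\epsilon$ is an algebraic integer at every boundary point, and at a non-isolated boundary point no Galois conjugate of $e^\epsilon$ corresponds to an interior point. In particular, good and bad levels can alternate in any finite pattern, and the number of isolated good levels can be polynomial in the number of query results.

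## 1 Introduction

A statistical database can protect its participants by answering queries with random noise. Differential privacy [3] measures this protection by a parameter $\epsilon$, the *privacy level*. The value of a noisy answer to a user depends on her prior knowledge, so different users generally prefer different mechanisms. Counting queries are an exception: Ghosh, Roughgarden and Sundararajan [4] proved that the truncated geometric mechanism is optimal for every prior. Brenner and Nissim [5] showed that no mechanism has this property when the graph of query results contains a cycle, nor, for small $\epsilon$, when it has a node of degree three or more.

ElSalamouny, Chatzikokolakis and Palamidessi [1] recovered a positive result by restricting the users. They associated with each query and each $\epsilon$ a polytope of *$\epsilon$-regular* priors. They proved that a *tight-constraints mechanism* maximises the probability of guessing the exact answer for all these priors at once, and later extended the approach to other metrics [2].

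This result is conditional, since a tight-constraints mechanism need not exist. According to [1], it exists at every level for counting queries and for the symmetric graphs studied in [6]. For an arbitrary query it exists above some threshold, which is proposed there as a criterion for choosing $\epsilon$. Two questions remain about how far the result extends. When there is no tight-constraints mechanism, can another mechanism serve the whole region? And what can be said about the levels below the threshold, where privacy is strongest?

We answer both questions in the model of [1], that is, for oblivious mechanisms, finitely many results and the binary gain function. The answer to the first is negative. For the second, we describe exactly which sets of levels occur. For instance, there is a query whose regular priors share an optimal mechanism precisely when
$$\epsilon\in\left(0,\tfrac1{10}\ln 2\right]\cup\{\ln 2\}\cup[100\ln 2,\infty).$$
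Apart from the obvious topological restrictions, the only obstacles are arithmetic. The set $[\ln(3+\sqrt2),\infty)$ occurs, whereas $[\ln(3-\sqrt2),\infty)$ and $[\ln\frac32,\infty)$ do not.

A related line of research concerns the *magnitude* of a metric space. In that terminology, the diagonal of a tight-constraints mechanism is a nonnegative *weighting* of the query graph at scale $\epsilon$. Leinster showed that weightings are positive at large scales [7], and that the weights of a graph are rational functions of $e^{-\epsilon}$ with integer power series [8]. Our necessary conditions start from the latter observation. Recent work studies spaces with nonnegative weightings [9] and the small-scale limit of weightings [10]. To our knowledge, the possible sets of scales with a nonnegative weighting had not been determined.

Our main construction is inspired by Fox, Kravitz and Zhang [11], who prescribe the differences between the sizes of the iterated sumsets of two sets. We need similar control inside one connected graph, where a walk can mix steps from different sets, and we give a separate construction for this purpose.

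**Contribution**

- We prove a converse of the optimality theorem of [1]. Without a tight-constraints mechanism, no mechanism is optimal on the regular region, and the loss grows exponentially when the query is repeated on disjoint groups of individuals (Theorem 1).
- For every integer polynomial $p$ with $p(0)=1$, we construct a query whose regular priors share an optimal mechanism iff $p(e^{-\epsilon})\ge0$. Its number of results is polynomial in the degree of $p$ and the absolute values of its coefficients (Theorem 2).
- We characterise the sets of levels at which a query can have such a mechanism (Theorem 3). This also determines the possible thresholds, and the same construction gives polynomially many isolated levels.

**Plan of the paper** Section 2 fixes the model. Section 3 introduces good levels and proves the converse. Section 4 derives the restrictions on the set of good levels, and Section 5 shows that there are no others. Section 6 computes this set for the sum of two values, and Section 7 concludes. Auxiliary proofs are in Appendix A. Appendix B treats the existence of tight-constraints mechanisms for real-valued distances.

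## 2 Preliminaries

### 2.1 Queries and differential privacy

A query $f$ maps the finite set $V^u$ of databases onto a set $\mathcal R_f$ of $n$ results. Two distinct results are *adjacent* if they are obtained from databases that differ in one record. This makes $\mathcal R_f$ a connected graph, with shortest-path distance $d$. All the notions below depend only on this graph, and the next lemma lets us specify a query by giving its graph.

**Lemma 1.** *Every finite connected graph is the graph of a query.*

Throughout, $\epsilon>0$ and $\alpha=e^{-\epsilon}\in(0,1)$. The *privacy-constraints matrix* $\Phi$ has entries $\phi_{ik}=\alpha^{d(i,k)}$, and $\Phi_i$ denotes its $i$th row. An (oblivious) *mechanism* is a finite stochastic matrix $X=(x_{io})$, with rows indexed by results and columns by outputs. It is $\epsilon$-differentially private iff each column belongs to the polyhedral cone
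$$\mathcal C=\{\boldsymbol x\ge0:\ x_i\ge\phi_{ik}\,x_k\ \text{ for all } i,k\}$$
[1, Proposition 1]. All mechanisms below are required to satisfy this condition.

We write $f\times g$ for the query that evaluates $f$ and $g$ on disjoint groups of individuals, and $f^m$ for the product of $m$ copies of $f$. The graph of $f\times g$ is the Cartesian product of the two graphs. Distances add, so its privacy-constraints matrix is the Kronecker product of those of $f$ and $g$.

### 2.2 Utility and regular priors

With the binary gain function and the best remap, the *utility* of $X$ for a prior $\boldsymbol\pi$ is the probability of guessing the result:
$$\mathcal U(X,\boldsymbol\pi)=\sum_o\max_k\pi_k\,x_{ko}.$$
Let $\mathcal U^*(\boldsymbol\pi)$ be its maximum over all mechanisms. A mechanism attaining it is *optimal* for $\boldsymbol\pi$. Both quantities are homogeneous in $\boldsymbol\pi$, and we also use them for nonnegative vectors that are not normalised.

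A prior is *$\epsilon$-regular* if $\boldsymbol\pi=\boldsymbol y\Phi$ for some row vector $\boldsymbol y\ge0$. A *tight-constraints mechanism* has outputs in $\mathcal R_f$ and satisfies $x_{ik}=\phi_{ik}x_{kk}$ for all $i,k$.

**Proposition 1 ([1, Section 5]).** *A tight-constraints mechanism exists iff the system*
$$\Phi\boldsymbol z=\mathbf 1,\qquad \boldsymbol z\ge0\tag{1}$$
*has a solution. Every such mechanism is optimal for all $\epsilon$-regular priors.*

## 3 Good privacy levels

The following definition allows any mechanism, with any finite set of outputs.

**Definition 1 (good level).** *A level $\epsilon$ is* good *for $f$ if some $\epsilon$-differentially private mechanism is optimal for all $\epsilon$-regular priors. The set of good levels is denoted by $E(f)$.*

To show that (1) is necessary for a good level, we test mechanisms on the vectors
$$\boldsymbol\pi^{ij}=\tfrac12(\Phi_i+\Phi_j),\qquad i,j\in\mathcal R_f,$$
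which are regular priors up to normalisation. Each of them is served well by a geometric mechanism along a shortest path.

**Lemma 2.** *For all $i,j$ we have $\mathcal U^*(\boldsymbol\pi^{ij})\ge1$.*

The average contribution of a column $\boldsymbol x$ to the utility of these users is
$$M(\boldsymbol x)=\frac1{n^2}\sum_{i,j}\max_k\pi^{ij}_k\,x_k .$$

**Lemma 3.** *Every $\boldsymbol x\in\mathcal C$ satisfies $M(\boldsymbol x)\le\frac1n\sum_ix_i$. Equality holds only if $\boldsymbol x$ is a multiple of a column of $\Phi$.*

**Theorem 1 (dichotomy).** *Let $f$ be a query and let $\epsilon>0$.*

*(a) If (1) has a solution, then $\epsilon$ is good for $f^m$ for every $m\ge1$.*

*(b) Otherwise there is $\eta<1$, depending on $f$ and $\epsilon$, with the following property. For every $m\ge1$ and every $\epsilon$-differentially private mechanism $X$ for $f^m$, some $\epsilon$-regular prior $\boldsymbol\pi$ of $f^m$ satisfies*
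$$\mathcal U(X,\boldsymbol\pi)\le\eta^m\,\mathcal U^*(\boldsymbol\pi).$$

*Proof.* If $\boldsymbol z$ solves (1) for $f$, then $\boldsymbol z^{\otimes m}$ solves it for $f^m$. So (a) follows from Proposition 1.

Suppose that (1) has no solution. By Farkas' lemma there is a row vector $\boldsymbol w$ with $\boldsymbol w\Phi\ge0$ and $\boldsymbol w\mathbf 1<0$. Put $y_i=1/n+\delta w_i$. We claim that, for small $\delta>0$, we have $\boldsymbol y\ge0$ and
$$M(\boldsymbol x)\le\boldsymbol y\,\boldsymbol x\qquad\text{for all }\boldsymbol x\in\mathcal C.\tag{2}$$
Since $M$ is sublinear, it suffices to check (2) on a finite set of generators of $\mathcal C$. If a generator is a multiple of a column of $\Phi$, then $\boldsymbol w\boldsymbol x\ge0$, and Lemma 3 gives (2). For the other generators the inequality of Lemma 3 is strict, so (2) holds for small $\delta$. Fix such a $\delta$ and let $\eta=\boldsymbol y\mathbf 1<1$.

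Let $\boldsymbol\pi^{(m)}$ be the Kronecker product of $m$ vectors $\boldsymbol\pi^{ij}$, with the pairs $(i,j)$ chosen independently and uniformly. We prove by induction that every vector $\boldsymbol x$ in the cone of $f^m$ satisfies
$$\mathbf E\Big[\max_k\pi^{(m)}_kx_k\Big]\le\boldsymbol y^{\otimes m}\,\boldsymbol x.\tag{3}$$
The case $m=1$ is (2). For $m>1$, write results as $(k,l)$ with $k\in\mathcal R_f^{m-1}$ and $l\in\mathcal R_f$, and condition on the first $m-1$ pairs. The vector with entries $x'_l=\max_k\pi_k^{(m-1)}x_{(k,l)}$ lies in $\mathcal C$, because $\mathcal C$ is closed under entrywise maxima. The expectation over the last pair is therefore $M(\boldsymbol x')\le\sum_ly_lx'_l$. Since $y_l\ge0$, applying the induction hypothesis to each $\mathbf E[x'_l]$ proves (3).

Summing (3) over the columns of $X$ gives $\mathbf E[\mathcal U(X,\boldsymbol\pi^{(m)})]\le\eta^m$. On the other hand, products of the mechanisms given by Lemma 2 show that $\mathcal U^*(\boldsymbol\pi^{(m)})\ge1$ always. Each value of $\boldsymbol\pi^{(m)}$ is a nonnegative combination of rows of $\Phi^{\otimes m}$. Normalising one for which $\mathcal U(X,\boldsymbol\pi^{(m)})\le\eta^m$ gives the required prior. □

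As $f^m$ has $n^m$ results, the loss in case (b) is a fixed positive power of the number of results.

**Corollary 1.** *A level is good iff (1) has a solution. Moreover, $E(f\times g)=E(f)\cap E(g)$.*

System (1) is easy to solve when there are only two kinds of results.

**Lemma 4 (two orbits).** *Suppose that a group of distance-preserving permutations has exactly two orbits $A,B$ on the results. For $C,C'\in\{A,B\}$, let $P_{CC'}=\sum_{j\in C'}\phi_{ij}$, where $i\in C$. Then (1) has a solution iff*
$$(P_{AA}-P_{BA})(P_{BB}-P_{AB})\ge0 .$$

*Example 1.* For the complete bipartite graph $K_{3,4}$, the two factors are $(1-\alpha)(1-2\alpha)$ and $(1-\alpha)(1-3\alpha)$ (compare [8, Example 3.4]). Hence $E(f)=(0,\ln2]\cup[\ln3,\infty)$. Relaxing privacy can thus destroy the existence of a common optimal mechanism.

## 4 Restrictions on the set of good levels

Recall that an *algebraic integer* is a root of a monic polynomial with integer coefficients. We call two levels $\epsilon,\epsilon'>0$ *conjugate* if $e^\epsilon$ and $e^{\epsilon'}$ are algebraic and have the same minimal polynomial over $\mathbb Q$. Topological notions for sets of levels are relative to $(0,\infty)$.

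**Definition 2 (admissible set).** *A set $E\subseteq(0,\infty)$ is* admissible *if:*

- *(A1) it is closed, has finitely many connected components, and contains all sufficiently large levels;*
- *(A2) $e^\epsilon$ is an algebraic integer for every boundary point $\epsilon$ of $E$;*
- *(A3) a boundary point that is not an isolated point of $E$ has no conjugate in the interior of $E$.*

**Proposition 2.** *For every query $f$ with $n$ results, $E(f)$ is admissible and has at most $n^3$ components.*

*Proof.* Solutions of (1) lie in $[0,1]^n$, so $E(f)$ is closed by Corollary 1 and compactness.

Let $\Delta=\det\Phi$, and let $N_i$ be the determinant obtained by replacing column $i$ of $\Phi$ with $\mathbf 1$. These are integer polynomials in $\alpha$ of degree at most $n(n-1)$. Their constant terms equal $1$, because $\Phi$ is the identity at $\alpha=0$. Put $p_i=N_i\Delta$, and let $Z$ be the set of all roots of the $p_i$ in $(0,1)$. Then $|Z|\le(n+1)n(n-1)$.

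By Cramer's rule, a value $\alpha\notin Z$ gives a good level iff $p_i(\alpha)>0$ for all $i$. This holds near $\alpha=0$, and its truth value is constant on each component of $(0,1)\setminus Z$. We obtain (A1), with at most $|Z|+1\le n^3$ components.

At a boundary point, $\alpha$ is a root of some $p_i$. Reversing the coefficients of $p_i$ gives a monic integer polynomial that vanishes at $1/\alpha=e^\epsilon$. This proves (A2).

At a non-isolated boundary point, the nearby levels are good on one side and not on the other. Some $p_i$ therefore changes sign there, so it has a root of odd multiplicity. Conjugate roots of a rational polynomial have equal multiplicities. Hence $p_i$ takes negative values arbitrarily close to every conjugate level, and no such level is interior to $E(f)$. □

*Example 2.* No query has $E(f)=[\ln\frac32,\infty)$, by (A2). No query has $E(f)=[\ln(3-\sqrt2),\infty)$ either, since the conjugate level $\ln(3+\sqrt2)$ would be an interior point.

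## 5 Queries with prescribed good levels

We now prove the converse of Proposition 2. We first realise one polynomial inequality, and then combine several of them by taking products.

### 5.1 Realising a polynomial inequality

Let $\mathcal P$ be the set of integer polynomials with constant term $1$.

**Theorem 2 (realisation).** *Let $p=1+\sum_{r=1}^Da_r\alpha^r\in\mathcal P$ have degree $D\ge1$. Put $a_{D+1}=0$ and $K=\sum_{r=1}^D|a_r-a_{r+1}|$. Then there is a query $f_p$ with $O(D^5K^3)$ results such that*
$$E(f_p)=\{\epsilon>0:\ p(e^{-\epsilon})\ge0\}.$$

We will build a graph with two orbits, for which the first factor in Lemma 4 is $(1-\alpha)p$ and the second is positive. Write
$$p=1+\sum_{i=1}^K\sigma_i\,(\alpha+\alpha^2+\dots+\alpha^{\ell_i}),\qquad\sigma_i=\pm1,\quad1\le\ell_i\le D.\tag{4}$$
To obtain this form, take for each $r$ exactly $|a_r-a_{r+1}|$ indices with $\ell_i=r$, and give them the sign of $a_r-a_{r+1}$.

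Each index will be represented by a step $t_i$ whose repetitions cannot be imitated by other steps until there are more than $\ell_i$ of them. Let $L=2D+2$. In $\mathbb Z^2$, define points on a parabola and their tangent directions by
$$t_i=(Li,\ Li^2),\qquad\tau_i=(1,\ 2i),\qquad1\le i\le K.$$
Let
$$W=\{\tfrac12(t_i+t_j):i\ne j\}\ \cup\ \{t_i-\tau_i,\ t_i+\ell_i\tau_i:1\le i\le K\},\qquad\Sigma=W\cup\{t_1,\dots,t_K\}.$$
The midpoints are integral because $L$ is even. We write $r\Sigma$ for the set of sums of exactly $r$ elements of $\Sigma$, with repetitions allowed.

**Lemma 5.** *No $t_i$ belongs to $W$, and the following hold for every $r\ge1$.*

*(i) If $r\le\ell_i$, then $t_i+\dots+t_i$ is the only representation of $rt_i$ as a sum of $r$ elements of $\Sigma$.*

*(ii) Every element of $r\Sigma$ not covered by (i) is a sum of $r$ elements of $\Sigma$, at least one of which belongs to $W$.*

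The set $\Sigma$ lies in the box $[0,L(K+1))\times[0,L(K+1)^2)$. For each $r\le D$, the set $r\Sigma$ therefore maps injectively into the group
$$\Gamma=\mathbb Z_{DL(K+1)}\times\mathbb Z_{DL(K+1)^2}.$$
We regard $\Sigma$ as a subset of $\Gamma$, where Lemma 5 remains valid for $r\le D$.

**Definition 3 (the query $f_p$).** *The results of $f_p$ are the triples $(l,C,g)\in\mathbb Z_{2D+1}\times\{A,B\}\times\Gamma$. We call $l$ the* layer *and $C$ the* class. *Any two distinct results in the same layer are adjacent. In addition, $(l,C,g)$ is adjacent to $(l+1,C',g')$ iff $g'-g\in\Sigma_{CC'}$, where*
$$\Sigma_{AB}=\Sigma_{BB}=\Sigma,\qquad\Sigma_{AA}=W\cup\{t_i:\sigma_i=+1\},\qquad\Sigma_{BA}=W.$$
*There are no other edges.*

The graph is an undirected ring of cliques. The first subscript of $\Sigma_{CC'}$ refers to the endpoint in layer $l$, and the second to the endpoint in layer $l+1$.

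*Proof of Theorem 2.* Since $W$ is nonempty, every result has neighbours in both adjacent layers, so the graph is connected. It has $2(2D+1)|\Gamma|=O(D^5K^3)$ nodes. Translations of $l$ and $g$ are automorphisms, and their orbits are the two classes.

*Counting walks.* Call a walk *ascending* if each step increases the layer by one. For $1\le r\le D$, let $\nu_r(C,C')$ be the number of displacements in $\Gamma$ realised by ascending walks of length $r$ from class $C$ to class $C'$. All these displacements lie in $r\Sigma$.

A displacement covered by Lemma 5(ii) is realised for all $C,C'$. Indeed, put a summand from $W$ last, and keep all intermediate nodes in class $B$. Every element of $\Sigma$ is allowed on a step into $B$, and the elements of $W$ are allowed on every step.

The remaining displacements are the distinct elements $rt_i$ with $\ell_i\ge r$. By Lemma 5(i), a walk realising $rt_i$ must use $t_i$ at every step. Such a walk exists from $A$ to $B$ and from $B$ to $B$. It can never pass from $B$ to $A$. Consequently it exists from $A$ to $A$ iff $\sigma_i=+1$.

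Let $c_r$ be the number of indices with $\ell_i\ge r$, and $c_r^-$ the number of these with $\sigma_i=-1$. We have shown that
$$\nu_r(A,B)=\nu_r(B,B)=|r\Sigma|,\qquad\nu_r(A,A)=|r\Sigma|-c_r^-,\qquad\nu_r(B,A)=|r\Sigma|-c_r.\tag{5}$$

*Computing distances.* Fix a result $x$ of class $C$ in layer $0$. The other layers are $\pm r$, with $1\le r\le D$. A result in layer $r$ is at distance at least $r$ from $x$. Its distance is at most $r+1$, since we can walk to that layer and then use its clique. As the ring has $2D+1$ layers, the distance equals $r$ iff an ascending walk of length $r$ leads from $x$ to that result. The same holds for layer $-r$, with ascending walks that end at $x$. In layer $0$, all results other than $x$ are at distance $1$. Using $\alpha^r=\alpha^{r+1}+(1-\alpha)\alpha^r$, we get
$$P_{CC'}=|\Gamma|\Big(\alpha+2\sum_{r=1}^D\alpha^{r+1}\Big)+(1-\alpha)\Big(\delta_{CC'}+\sum_{r=1}^D\big(\nu_r(C,C')+\nu_r(C',C)\big)\alpha^r\Big),$$
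where $\delta_{CC'}$ is $1$ if $C=C'$ and $0$ otherwise.

By (4), $a_r=c_r-2c_r^-$. Substituting (5) therefore gives
$$P_{AA}-P_{BA}=(1-\alpha)\,p(\alpha),\qquad P_{BB}-P_{AB}=(1-\alpha)\Big(1+\sum_{r=1}^Dc_r\alpha^r\Big)>0 .$$
The theorem follows from Lemma 4 and Corollary 1. □

### 5.2 The classification

It remains to describe an admissible set by finitely many inequalities from $\mathcal P$. A polynomial in $\mathcal P$ that vanishes at a boundary point also vanishes at its conjugates. Condition (A3) ensures that the unwanted sign changes can be repaired by the following lemma.

**Lemma 6 (prescribing signs).** *Let $F_+,F_-\subseteq[0,1]$ be disjoint compact sets with $0\notin F_-$. Then some $h\in\mathcal P$ is positive on $F_+$ and negative on $F_-$.*

**Theorem 3 (classification).** *A set $E\subseteq(0,\infty)$ is the set of good levels of some query iff it is admissible.*

*Proof.* Necessity is Proposition 2. Let $E$ be admissible, let $S=\{e^{-\epsilon}:\epsilon\in E\}$, and let $\bar S$ be the closure of $S$ in $[0,1]$. By (A1), $\bar S\cap(0,1)=S$, and $\bar S$ is a finite disjoint union of compact intervals, some of which may be points. One of them is a nondegenerate interval containing $0$.

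Let $b\in(0,1)$ be a boundary point of $S$. By (A2), reversing the monic minimal polynomial of $1/b$ gives an irreducible polynomial $\mu_b\in\mathcal P$, which has $b$ as a simple root. We construct $p_b\in\mathcal P$ that is nonnegative on $S$ and negative on $U_b\setminus S$, for some open neighbourhood $U_b$ of $b$.

If $b$ is isolated in $S$, use Lemma 6 to choose $h$ negative at $b$ and positive on $\bar S\setminus\{b\}$. Then $p_b=\mu_b^2h$ has the required properties.

If $b$ is not isolated, then $\mu_b$ has no root in the interior of $S$, by (A3). Each component $J$ of $\bar S$ thus has a sign $s_J=\pm1$ such that $s_J\mu_b\ge0$ on $J$. For the component containing $0$ this sign is $+1$, because $\mu_b(0)=1$. Lemma 6 gives $h\in\mathcal P$ with $s_Jh>0$ on every $J$. The polynomial $p_b=\mu_bh$ is nonnegative on $S$ and has a simple root at $b$. Since $S$ contains an interval on one side of $b$, the polynomial is negative immediately on the other side.

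Now let $F$ be the closure in $[0,1]$ of $(0,1)\setminus\big(S\cup\bigcup_bU_b\big)$. We claim that $F$ and $\bar S$ are disjoint. A common point in $(0,1)$ would be a boundary point $b$ of $S$, and these are excluded by the open sets $U_b$. The point $0$ is not in $F$. Finally, some interval $(1-\delta,1)$ lies entirely inside or entirely outside $S$, so $1$ is not in both sets.

By Lemma 6, some $p_0\in\mathcal P$ is positive on $\bar S$ and negative on $F$. Therefore
$$S=\{\alpha\in(0,1):\ p_0(\alpha)\ge0\ \text{ and }\ p_b(\alpha)\ge0\text{ for all boundary points }b\}.$$
Apply Theorem 2 to each nonconstant polynomial in this finite list, and take the product of the resulting queries (a constant query if there are none). By Corollary 1, its set of good levels is $E$. □

Theorems 1 and 3 together show that the pattern of good levels also governs approximate optimality. Given an admissible $E$, choose $f$ with $E(f)=E$. At each $\epsilon\in E$, every query $f^m$ has a mechanism that is exactly optimal on the regular region. At each fixed $\epsilon\notin E$, the fraction of the optimal utility that one mechanism can guarantee on the region tends to zero exponentially in $m$.

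The arithmetic conditions place no restriction on the shape of the pattern. If $\epsilon=\frac ab\ln2$ with positive integers $a,b$, then $e^\epsilon$ is the only positive root of $x^b-2^a$. It is thus an algebraic integer, and $\epsilon$ is conjugate to no other level.

**Corollary 2 (arbitrary patterns).** *Every set that satisfies (A1), and whose boundary points are rational multiples of $\ln2$, is the set of good levels of a query.*

Applying Theorem 3 to a half-line identifies the exact thresholds.

**Corollary 3 (thresholds).** *Let $\epsilon^*>0$. Some query has $E(f)=[\epsilon^*,\infty)$ iff $e^{\epsilon^*}$ is an algebraic integer that is larger than all its other real conjugates.*

*Example 3.* The level $\ln(3-\sqrt2)$ of Example 2 can be a boundary point in other ways. Both of the following sets are admissible, and hence occur:
$$\{\ln(3-\sqrt2)\}\cup[\ln2,\infty),\qquad[\ln(3-\sqrt2),\ \ln(3+\sqrt2)]\cup[\ln5,\infty).$$

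Finally, the size bound in Theorem 2 shows that the bound $n^3$ of Proposition 2 cannot be replaced by $n^{o(1)}$. The proof uses the polynomials with many real roots constructed by Jacob and Nazarov [12].

**Corollary 4 (many isolated levels).** *For every $j\ge1$ there is a query with $O(j^{22})$ results and at least $j$ isolated good levels.*

## 6 Case-study: the sum of two values

In [1], the existence of a tight-constraints mechanism for a sum query was checked numerically on a range of levels. Here we compute the whole set of good levels for two individuals with values in $\{0,\dots,v\}$, where $v\ge2$. After subtracting $v$, the results are $-v,\dots,v$, and two distinct results are adjacent iff they differ by at most $v$.

**Proposition 3.** *For this query, $E(f)=[\epsilon_v,\infty)$, where*
$$e^{\epsilon_v}=\frac1{2\sin\frac{\pi}{4v+2}} .$$

For $v=2$ this number is the golden ratio, and for $v=5$ we get $\epsilon_v\approx1.26$. The proof exhibits $e^{\epsilon_v}$ as the largest eigenvalue of a symmetric $0/1$ matrix, in agreement with Corollary 3.

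Since $\sin x<x$ for $x>0$, we have $\epsilon_v>\ln\frac{2v+1}{\pi}$. At any fixed privacy level, the regular priors of this query therefore cease to share an optimal mechanism once the range of values is large enough.

## 7 Conclusion and future work

For oblivious mechanisms and binary gain, we have determined how far the optimality theorem of [1] extends across privacy levels. Its existence hypothesis is necessary. The levels at which the hypothesis holds form an admissible set, and every admissible set occurs. In particular, finding one good level gives no guarantee about any specified larger level, so bisection on $\epsilon$ is not a sound general way to locate the threshold. The polynomials in the proof of Proposition 2 give a finite list of candidates to examine instead.

The queries of Section 5 are large and artificial. We do not know whether sum queries with more than two individuals, or bundles of counting queries, always have a single threshold. The largest possible number of components of $E(f)$, over queries with at most $n$ results, lies between $\Omega(n^{1/22})$ and $n^3$, and its exponent remains open. It would also be useful to estimate the constant $\eta$ of Theorem 1 for natural queries.

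## References

1. ElSalamouny, E., Chatzikokolakis, K., Palamidessi, C.: A differentially private mechanism of optimal utility for a region of priors. In: Proc. of POST. LNCS, Springer (2013)
2. ElSalamouny, E., Chatzikokolakis, K., Palamidessi, C.: Generalized differential privacy: regions of priors that admit robust optimal mechanisms. In: Horizons of the Mind. LNCS, Springer (2014)
3. Dwork, C.: Differential privacy. In: Proc. of ICALP. Volume 4052 of LNCS, Springer (2006) 1–12
4. Ghosh, A., Roughgarden, T., Sundararajan, M.: Universally utility-maximizing privacy mechanisms. In: Proc. of STOC, ACM (2009) 351–360
5. Brenner, H., Nissim, K.: Impossibility of differentially private universally optimal mechanisms. In: Proc. of FOCS, IEEE (2010) 71–80
6. Alvim, M.S., Andrés, M.E., Chatzikokolakis, K., Palamidessi, C.: On the relation between differential privacy and quantitative information flow. In: Proc. of ICALP. Volume 6756 of LNCS, Springer (2011) 60–76
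7. Leinster, T.: The magnitude of metric spaces. Documenta Mathematica **18** (2013) 857–905
8. Leinster, T.: The magnitude of a graph. Math. Proc. Cambridge Philos. Soc. **166** (2019) 247–264. arXiv:1401.4623
9. Hiyoshi, Y.: Continuity of the magnitude for finite metric spaces with nonnegative weightings. arXiv:2608.30365 (2026)
10. Roff, E., Willerton, S.: The microscopic weighting on a metric space. arXiv:2607.05349 (2026)
11. Fox, J., Kravitz, N., Zhang, S.: Finer control on relative sizes of iterated sumsets. arXiv:2506.05691 (2025)
12. Jacob, M., Nazarov, F.: The Newman algorithm for constructing polynomials with restricted coefficients and many real roots. arXiv:2404.07971 (2024)

# Appendix

## A Proofs

**Proof of Lemma 1.** A single node is the graph of a constant query. Otherwise, take a walk $k_0,\dots,k_u$ that traverses every edge. Map a database in $\{0,1\}^u$ with exactly $c$ ones to $k_c$. The adjacent pairs of results are precisely the pairs $\{k_c,k_{c+1}\}$, which are the edges of the graph. □

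**Proof of Lemma 2.** If $i=j$, a mechanism with one output has utility $\max_k\phi_{ik}=1$. Otherwise, let $i=k_0,\dots,k_r=j$ be a shortest path, and put $h(l)=\min(d(i,l),r)$. Apply the truncated geometric mechanism [4] to $h(l)$:
$$x_{ls}=\gamma_s\,\alpha^{|h(l)-s|},\qquad0\le s\le r,$$
where $\gamma_0=\gamma_r=\frac1{1+\alpha}$, and $\gamma_s=\frac{1-\alpha}{1+\alpha}$ otherwise. Row $l$ is the distribution of $h(l)$ plus two-sided geometric noise, clamped to $[0,r]$, so it sums to $1$. The mechanism is private because $|h(l)-h(l')|\le d(l,l')$. Guessing $k_s$ on output $s$ gives
$$\mathcal U(X,\boldsymbol\pi^{ij})\ge\sum_s\tfrac12(\alpha^s+\alpha^{r-s})\gamma_s=\tfrac12\sum_s(x_{is}+x_{js})=1.\qquad\square$$

**Proof of Lemma 3.** For $\boldsymbol x\in\mathcal C$ we have
$$\pi^{ij}_kx_k=\tfrac12(\phi_{ik}x_k+\phi_{jk}x_k)\le\tfrac12(x_i+x_j).$$
Maximising over $k$ and averaging over $i,j$ gives the inequality.

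Say that $k$ *dominates* $i$ if $x_i=\phi_{ik}x_k$. This relation is reflexive. It is also transitive: if $k$ dominates $j$ and $j$ dominates $i$, then the triangle inequality gives
$$x_i=\phi_{ij}\phi_{jk}x_k\le\phi_{ik}x_k\le x_i .$$
If equality holds in the lemma, then any two results are dominated by a common result. By transitivity and induction, a single result $k$ dominates all of them. Thus $\boldsymbol x$ is $x_k$ times column $k$ of $\Phi$. □

**Proof of Corollary 1.** The first statement is Theorem 1 with $m=1$. Let $\Phi$ and $\Psi$ be the matrices of $f$ and $g$. The Kronecker product of solutions of (1) for $f$ and $g$ is a solution for $f\times g$. Conversely, suppose $(\Phi\otimes\Psi)\boldsymbol z=\mathbf 1$ with $\boldsymbol z\ge0$. Fix a result $j$ of $g$ and put $z'_k=\sum_l\psi_{jl}z_{(k,l)}$. Then $\boldsymbol z'\ge0$ and $\Phi\boldsymbol z'=\mathbf 1$. The argument for $g$ is symmetric. □

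**Proof of Lemma 4.** Averaging a solution of (1) over the group gives a solution that equals a constant $a$ on $A$ and a constant $b$ on $B$. Up to a positive scalar, such solutions correspond to nonzero pairs $(a,b)\ge0$ with $aP_{AA}+bP_{AB}=aP_{BA}+bP_{BB}$. This equation reads
$$a\,(P_{AA}-P_{BA})=b\,(P_{BB}-P_{AB}).$$
It has a nonzero nonnegative solution iff the two differences do not have strictly opposite signs. □

**Proof of Lemma 5.** Consider the affine function $\lambda_i(x,y)=y-2ix+Li^2$. We have
$$\lambda_i(t_j+c\tau_j)=L(j-i)^2+2c(j-i).$$
This is zero for $j=i$. It is positive for $j\ne i$ and $|c|\le D$, since $L>2D$. It follows that $\lambda_i$ is also positive at every midpoint $\frac12(t_j+t_l)$ with $j\ne l$. Hence $\lambda_i\ge0$ on $\Sigma$, and its only zeros in $\Sigma$ are $t_i-\tau_i$, $t_i$ and $t_i+\ell_i\tau_i$. Among the points listed in the definition of $W$, only $t_i-\tau_i$ and $t_i+\ell_i\tau_i$ are zeros, so $t_i\notin W$.

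(i) If $r$ elements of $\Sigma$ sum to $rt_i$, their values under $\lambda_i$ average to zero. Each of them is thus one of the three zeros. Suppose that $t_i-\tau_i$ occurs $a$ times and $t_i+\ell_i\tau_i$ occurs $b$ times. Then $a=\ell_ib$, so $(\ell_i+1)b=a+b\le r\le\ell_i$. This forces $a=b=0$.

(ii) Consider a representation with no summand in $W$. If it contains distinct points $t_i$ and $t_j$, replace them by two copies of their midpoint. Otherwise it consists of $r$ copies of one $t_i$, and $r>\ell_i$ because (i) does not apply. In that case, use the identity
$$(\ell_i+1)\,t_i=\ell_i\,(t_i-\tau_i)+(t_i+\ell_i\tau_i).\qquad\square$$

**Proof of Lemma 6.** By the Weierstrass approximation theorem, some polynomial $g$ with rational coefficients is positive on $F_+$ and negative on $F_-$. Let $h=1+N\alpha g(\alpha)$, where the positive integer $N$ is a multiple of all the denominators. Then $h\in\mathcal P$, and $h\ge1$ on $F_+$. On the compact set $F_-$, which excludes $0$, the function $\alpha g(\alpha)$ is bounded above by a negative constant. So $h<0$ there for large $N$. □

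**Proof of Corollary 4.** The main theorem of [12], applied to the coefficient set $\{-1,1\}$, states that for every $r$ there is a polynomial with constant term $1$, all other coefficients $\pm1$, degree $O(r^2)$, and at least $r$ distinct roots in $[0,1]$. Let $g$ be such a polynomial for $r=j+1$. On $[0,\frac12]$ its constant term exceeds the sum of the absolute values of the other terms. So $g$ has at least $j$ roots in $(\frac12,1)$.

Let $p=(1-2\alpha)g^2\in\mathcal P$. In $(0,1)$, this polynomial is nonnegative exactly on $(0,\frac12]$ and at the roots of $g$. Its degree is $D=O(j^2)$ and its coefficients are $O(D)$, so $K=O(D^2)$. Theorem 2 gives a query with $O(D^{11})=O(j^{22})$ results. □

**Proof of Proposition 3.** By averaging, it suffices to consider solutions of (1) with $z_{-i}=z_i$. For $0\le i\le v$, the results at distance $2$ from $i$ are $-v,\dots,i-v-1$, and all the others are at distance at most $1$. Hence
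$$(\Phi\boldsymbol z)_i=\alpha\sum_{j=-v}^vz_j+(1-\alpha)\Big(z_i-\alpha\sum_{j=v+1-i}^vz_j\Big).$$
After rescaling, (1) is therefore solvable iff there is a nonzero nonnegative solution of
$$z_i=z_0+\alpha\sum_{j=v+1-i}^vz_j,\qquad1\le i\le v.\tag{6}$$
These equations are equivalent to $z_i-z_{i-1}=\alpha z_{v+1-i}$ for $1\le i\le v$. Put $\alpha_v=2\sin\frac{\pi}{4v+2}$.

If $\alpha\le\alpha_v$, write $\alpha=2\sin(\theta/2)$ with $0<\theta\le\frac{\pi}{2v+1}$, and define
$$\psi=\frac{\pi-(2v+1)\theta}4,\qquad z_i=\sin(\psi+i\theta).$$
For $0\le i\le v$ the angles lie in $[0,\frac\pi2)$, so $z_0\ge0$ and $z_1,\dots,z_v>0$. Moreover,
$$z_i-z_{i-1}=\alpha\cos\big(\psi+(i-\tfrac12)\theta\big)=\alpha\sin\big(\psi+(v+1-i)\theta\big),$$
because the last two angles sum to $\frac\pi2$. Thus (6) holds.

Conversely, let $T$ be the symmetric $v\times v$ matrix with $T_{ij}=1$ if $i+j>v$, and $T_{ij}=0$ otherwise. At $\alpha=\alpha_v$ the solution above has $z_0=0$, so it gives a positive vector $\boldsymbol w$ with $\boldsymbol w=\alpha_vT\boldsymbol w$. Take any nonzero nonnegative solution of (6), and put $\boldsymbol z'=(z_1,\dots,z_v)$. Then $\boldsymbol z'\ge\alpha T\boldsymbol z'$, and $\boldsymbol z'\ne0$ because $z_i\ge z_0$. It follows that
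$$\boldsymbol w^{\mathsf T}\boldsymbol z'\ \ge\ \alpha\,\boldsymbol w^{\mathsf T}T\boldsymbol z'=\frac{\alpha}{\alpha_v}\,\boldsymbol w^{\mathsf T}\boldsymbol z'.$$
Since $\boldsymbol w^{\mathsf T}\boldsymbol z'>0$, we conclude that $\alpha\le\alpha_v$. □

## B On real-valued distances

In generalised differential privacy [2], the distance need not come from a graph. We show that the arithmetic restrictions then disappear. The statement concerns only the existence of a tight-constraints mechanism. We do not claim Theorem 1(b) in this setting, since Lemma 2 uses shortest paths.

**Proposition 4.** *A set $E\subseteq(0,\infty)$ is the set of levels at which (1) is solvable for some finite metric space iff it satisfies (A1).*

*Proof.* We use the classical consequence of Rolle's theorem that a nonzero real exponential sum with $r$ terms has at most $r-1$ real zeros, counted with multiplicity.

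For necessity, the determinants in the proof of Proposition 2 are exponential sums in $\epsilon$ that tend to $1$ as $\epsilon\to\infty$. They have finitely many zeros, so the proof of (A1) is unchanged.

For sufficiency, the complement of $E$ is a finite union of intervals $(a,b)$ with $0\le a<b<\infty$. Products with the sum metric give intersections, as in Corollary 1, and a one-point space gives $(0,\infty)$. It is thus enough to realise the complement of one such interval. If $a=0$, rescale a graph whose set of good levels is $[\ln2,\infty)$.

Let $a>0$, and take two copies $A,B$ of $\mathbb Z_{12}$. Distinct points of $A$ are at distance $s\in[1,2]$, and distinct points of $B$ are at distance $1$. A point of $A$ and a point of $B$ are at distance $1$ if they have the same parity, and at distance $2$ otherwise. All nonzero distances lie in $[1,2]$, so this is a metric, and simultaneous translations have orbits $A$ and $B$. The two factors in Lemma 4, whose proof applies to any metric, are $F_s(\epsilon)$ and $F_1(\epsilon)$, where
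$$F_s(\epsilon)=1+11e^{-s\epsilon}-6e^{-\epsilon}-6e^{-2\epsilon}.$$
Since $F_1=(1-\alpha)(1+6\alpha)>0$, system (1) is solvable iff $F_s(\epsilon)\ge0$.

Let $\epsilon_0>0$ solve $6e^{-\epsilon}+6e^{-2\epsilon}=1$. For $0<\epsilon<\epsilon_0$, we have $F_s(\epsilon)=0$ iff $s=g(\epsilon)$, where
$$g(\epsilon)=-\frac1\epsilon\ln\frac{6e^{-\epsilon}+6e^{-2\epsilon}-1}{11}=\frac{18}{11}-\frac3{121}\,\epsilon+O(\epsilon^2).$$
We have $g>1$ because $F_1>0$, and $g(\epsilon)\to\infty$ as $\epsilon\to\epsilon_0$. Put $\rho=b/a>1$. The difference $g(\rho\epsilon)-g(\epsilon)$ is negative near $0$ and positive near $\epsilon_0/\rho$, so it vanishes at some $\epsilon_1$.

For $s=g(\epsilon_1)$, the function $F_s$ vanishes at $0$, $\epsilon_1$ and $\rho\epsilon_1$. It has at most four terms, so these zeros are simple and there are no others. As $F_s$ tends to $1$ at infinity, it is negative for $\epsilon>0$ exactly on $(\epsilon_1,\rho\epsilon_1)$. In particular $F_s'(0)=18-11s>0$, so $1<s<2$, as required. Multiplying all distances by $\epsilon_1/a$ moves the excluded interval to $(a,b)$. □
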